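\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\simplex}{\Delta^{M-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\Pass}{\mathrm{Pass}}

\title{When RLVR Has No Free Lunch:\\ The Exact Condition for a pass@$k$ Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must a gain in pass@1 be paid for in pass@$k$? In a model of reinforcement
learning with verifiable rewards (RLVR) where prompts share $M$ strategies, Liu
characterized when every gain lowers the success of \emph{some prompt}. Such a
loss need not appear in pass@$k$, which averages over prompts. We give the exact
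condition for the pass@$k$ curve itself. Every gain loses at some budget if and
only if the strategies can be equalized by prompt prices of a particular shape: a
polynomial in the base failure rate with nonnegative coefficients, plus a
surcharge on an explicit set of hardest prompts. Otherwise one update beats the
base at every $k$. Liu's no-free-lunch and forced-crossover theorems are special
cases of our result. We then bound the size of the price. At a maximum-likelihood
base, with no assumption on the strategies, a gain $g$ costs at least
$(g-\phi_K)/\log K$ at some budget $k\le K$, where $\phi_K$ is the base failure
rate at $K$ samples. The constant is optimal. Finally we determine how often the
condition can hold. Suppose that strategies specialize on sets of non-negligible
mass, differ in fitness, and have nonzero success rates at least $a$. Then it
holds for at most a fraction $1/(1+a(M-1))+e^{-cM}$ of base policies, and the
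first term is attained. From every other base, RLVR on reweighted prompts improves
pass@$k$ at all budgets.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model trained by RLVR often leads its base at one sample and trails it at many
\cite{yue}. Liu \cite{liu} explains this with a model in which all prompts draw on
one distribution over solution strategies. The main theorem there says that every
pass@1 gain lowers some prompt exactly when there are positive prices on prompts
under which all strategies are equally fit. This holds whenever each strategy is
the only solver of some prompts.

That theorem concerns individual prompts. Liu passes from prompts to pass@$k$ for
one family of updates, the exponential tilt by fitness, under a further sufficient
condition called fine coverage, and without a lower bound on the loss. Three
questions remain. When does \emph{every} pass@1 gain lower pass@$k$? By how much?
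And for what share of base policies does this happen?

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The exact condition (Theorem \ref{thm:exact}).} For every finite
instance and every convex class of updates, we characterize when all gains lose at
some budget, and when they lose at all large budgets. There are infinitely many
budgets, but the certificate uses at most $M$. The theorem contains Theorems 2(a)
and 3(c) of \cite{liu}.
\item \textbf{The exchange rate (Theorem \ref{thm:rate}).} One inequality, valid
for every base and update, limits the harmonic sum of the pass@$k$ changes. At a
maximum-likelihood base it gives the rate $1/\log K$ with the best constant.
Neither specialization nor fine coverage is needed.
\item \textbf{How often the price is forced (Theorem \ref{thm:rare}).} Under
specialization, every base has a per-prompt price. Only an $O(1/M)$ fraction has
an unavoidable pass@$k$ price, under the quantitative hypotheses stated below. The
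bound does not depend on the number of prompts and is sharp up to an exponentially
small term.
\item \textbf{Reaching the free lunch (Corollary \ref{cor:reweight}).} For the
remaining bases, the usual RLVR update improves the whole curve after a suitable
reweighting of the training prompts.
\end{itemize}

\section{Model and results}
\label{sec:model}

\paragraph{Setup.}
We use the model of \cite{liu}. There are $M\ge2$ strategies and $N$ prompts.
Prompt $x$ has mass $\pi_x>0$, and strategy $j$ solves it with probability
$q_{xj}\in[0,1]$. The matrix $Q=(q_{xj})$ has rows $q_x$. For a policy
$w\in\simplex$, put
\[
p_x(w)=\inner{q_x}{w},\qquad
\Pass_k(w)=\sum_x\pi_x\big[1-(1-p_x(w))^k\big],\qquad
f_j=\sum_x\pi_xq_{xj}.
\]
We call $f_j$ the fitness of $j$. The base $w_0$ is an interior point of the
simplex, and we abbreviate $p_x=p_x(w_0)$ and $u_x=1-p_x$.

A prompt with a constant row has the same success under all policies and cancels
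from every comparison. We discard these prompts without renormalizing and assume
that some prompt remains. Thus $\sum_x\pi_x\le1$ and $0<p_x<1$.

\paragraph{The RLVR update.}
Idealized RLVR produces the tilt $w_{\tau,j}\propto w_{0,j}e^{\tau f_j}$ at time
$\tau\ge0$ \cite[Thm.~1]{liu}. More generally, we allow updates in any convex set
$W\subseteq\simplex$ containing $w_0$. Unless $W$ is specified, it is the whole
simplex.

\paragraph{Comparison objects.}
Let $\Delta_k(w)=\Pass_k(w)-\Pass_k(w_0)$. A \emph{gain} is a policy with
$\Delta_1(w)>0$. The base is \emph{priced} in $W$ if every gain $w\in W$ has
$\Delta_k(w)<0$ for some $k$.

\paragraph{The hard core.}
The sets $X_\theta=\{x:p_x\le\theta\}$ are nested. Call $X_\theta$
\emph{improvable} if some $w\in W$ raises a prompt in $X_\theta$ and lowers no
prompt in $X_\theta$. The \emph{hard core} $H$ is the smallest improvable
$X_\theta$, or the set of all prompts if none is improvable. Put
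\[
W_H=\{w\in W:\ p_x(w)\ge p_x\text{ for all }x\in H\}.
\]
If $W=\simplex$ and the hardest prompt is unique, $H$ is that prompt alone.

\subsection{Assumptions}

Both assumptions come from \cite{liu}. Theorems \ref{thm:exact} and
\ref{thm:rate}(a,b) use neither.

\begin{assumption}[Exclusive specialization]
\label{ass:spec}
For each $j$, the set
$X_j^{\mathrm{excl}}=\{x:q_{xj}>0,\ q_{xi}=0\text{ for }i\ne j\}$ is nonempty. We
write $\sigma$ for the smallest mass of these $M$ sets.
\end{assumption}

\begin{assumption}[Fine coverage]
\label{ass:fine}
If $x$ minimizes $p_x$ and $q_{xj}>0$, then $f_j<\inner{f}{w_0}$.
\end{assumption}

\subsection{Statements}

\begin{theorem}[No free lunch in pass@$k$]
\label{thm:exact}
Let $Q$, $\pi$, $w_0$ and $W$ be as above.
\begin{enumerate}
\item[(a)] \emph{(Exact condition.)} The following are equivalent.
\begin{enumerate}
\item[(i)] The base is priced in $W$.
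\item[(ii)] No $w\in W$ has $\Delta_k(w)>0$ for all $k\ge1$.
\item[(iii)] The base maximizes $\sum_k\lambda_k\Pass_k$ over $W_H$, for some
nonzero sequence $\lambda\ge0$ with at most $M$ nonzero terms.
\end{enumerate}
\item[(b)] \emph{(Prices.)} For $W=\simplex$, the base is priced if and only if
there are a nonzero polynomial $P$ with nonnegative coefficients, a vector
$z\ge0$ supported on $H$, and $\mu\in\R$ such that
\begin{equation}
\label{eq:prices}
\sum_x\big(\pi_xP(u_x)+z_x\big)\,q_{xj}=\mu\qquad\text{for all }j.
\end{equation}
\item[(c)] \emph{(Permanent crossover.)} Every gain in $W$ has $\Delta_k<0$ for
all sufficiently large $k$ if and only if the base maximizes $\Pass_1$ over $W_H$.
\item[(d)] \emph{(Finite horizon.)} Every gain in $W$ has $\Delta_k<0$ for some
$k\le K$ if and only if the base maximizes $\sum_{k\le K}\lambda_k\Pass_k$ over
all of $W$, for some nonzero $\lambda\ge0$.
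\end{enumerate}
\end{theorem}

For the next result define the \emph{likelihood gap} and the \emph{residual
failure} of the base by
\[
\eta=\max_j\sum_x\pi_x\Big(\frac{q_{xj}}{p_x}-1\Big),
\qquad
\phi_K=\sum_x\pi_xu_x^K\le e^{-K\min_xp_x}.
\]

\begin{theorem}[Exchange rate]
\label{thm:rate}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] \emph{(Every base.)} Every policy $w$ satisfies
\begin{equation}
\label{eq:sum}
\sum_{k=1}^K\frac{\Delta_k(w)}{k}\le\eta+\phi_K .
\end{equation}
In particular, if $g=\Delta_1(w)>\eta+\phi_K$, then
\begin{equation}
\label{eq:rate}
\max_{2\le k\le K}\big(-\Delta_k(w)\big)\ge\frac{g-\eta-\phi_K}{\log K}.
\end{equation}
\item[(b)] \emph{(Maximum likelihood.)} We have $\eta\ge0$, with equality exactly
when $w_0$ maximizes $\sum_x\pi_x\log p_x(w)$. Such a base is priced.
\item[(c)] \emph{(Tightness.)} For every $C>1$ there is a sequence of
two-strategy instances with $\eta=0$ that satisfy Assumptions \ref{ass:spec} and
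\ref{ass:fine}, each with a tilt $w_\tau$ and a budget $K$, such that
$K\to\infty$, $\phi_K\to0$, the gain $g=\Delta_1(w_\tau)$ is bounded away from
zero, and
\[
\sup_{k\ge1}\big(-\Delta_k(w_\tau)\big)\le\frac{Cg}{\log K}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Priced bases are rare]
\label{thm:rare}
For each $a\in(0,1]$ there are $c>0$ and $M_0$ with the following property. Let
$M\ge M_0$ and let Assumption \ref{ass:spec} hold with
$\sigma\ge e^{-cM/\log M}$. Suppose that every nonzero entry of $Q$ is at least
$a$ and that $f$ is not constant. Draw $w_0$ uniformly from $\simplex$.
\begin{enumerate}
\item[(a)] \emph{(Upper bound.)}
\begin{equation}
\label{eq:rare}
\Pr(w_0\text{ is priced})\le\frac{1}{1+a(M-1)}+e^{-cM}.
\end{equation}
\item[(b)] \emph{(Nondegenerate case.)} If no row of $Q$ has the form
$s\one-tf$ with $s\in\R$ and $t>0$, the probability is at most $e^{-cM}$.
\item[(c)] \emph{(Tightness.)} For $Q=\mathrm{diag}(a,1,\dots,1)$ and
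$\pi\propto(1,2,\dots,2)$, the probability is at least $1/(1+a(M-1))$.
\end{enumerate}
\end{theorem}

Any number of prompts may be shared between strategies, in any pattern. If $f$ is
constant there are no gains, so that exclusion is necessary.

\begin{corollary}[A free lunch by reweighting]
\label{cor:reweight}
Under Assumption \ref{ass:spec}, suppose the base is not priced. Then there are a
training distribution $\pi'$ with full support and a time $\tau$ at which the tilt
by the $\pi'$-fitness has $\Delta_k>0$ for all $k\ge1$. Here $\Delta_k$ is still
evaluated under $\pi$.
\end{corollary}

\paragraph{What is new.}
Liu's condition asks for any $y>0$ with $Q^\top y=\mu\one$ and yields a loss on
one prompt. Equation \eqref{eq:prices} identifies which of these price vectors
yield a loss in pass@$k$. Unlike Liu's condition, it depends on the base.
Theorem \ref{thm:rate} exhibits bases that satisfy it, and Theorem \ref{thm:rare}
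shows that most do not. Part (d) of Theorem \ref{thm:exact} is standard
scalarization \cite{miettinen}. We include it because its direct extension to all
budgets is false, as Section \ref{sec:exact} shows.

\section{The pass@$k$ price}
\label{sec:price}

This section explains the results and works two examples. Complete proofs are in
the appendix.

\subsection{The exact condition}
\label{sec:exact}

At large $k$, the hardest prompts that an update moves dominate $\Delta_k$. A
policy outside $W_H$ lowers one of those prompts, so it eventually loses. Inside
$W_H$, the rescaled gradients of $\Pass_k$ converge as $k\to\infty$, and adding
their limit gives a compact family. Separation then produces either a finite
certificate or a direction that improves every budget. In the second case,
strict improvement in the limit gives one step size that works for all $k$.

\paragraph{Recovering the per-prompt theorem.}
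Given $Q$ and $w_0$, set $q'_{xj}=(1+q_{xj}-p_x)/2$. This halves every change in
success and gives all prompts base success $1/2$. For $Q'$ the hard core is the
set of all prompts. By Lemma \ref{lem:core}(i) below, a policy then loses at some
budget exactly when it lowers some prompt. The prices $\pi_xP(1/2)+z_x$ range over
all positive vectors $y$, and $Q'^\top y$ is constant exactly when $Q^\top y$ is.
So Theorem \ref{thm:exact}(b) for $Q'$ is Theorem 2(a) of \cite{liu} for $Q$.

\paragraph{Recovering the forced crossover.}
Let $W$ be the convex hull of the tilts. As observed in \cite{liu}, Jensen's
inequality shows that a strategy with $f_j<\inner{f}{w_0}$ loses mass at every
$\tau>0$. Under Assumption \ref{ass:fine}, each $w\in W\setminus\{w_0\}$ therefore
lowers the hardest prompts, and $W_H=\{w_0\}$. Theorem \ref{thm:exact}(c) now gives
the crossover in Theorem 3(c) of \cite{liu}.

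\paragraph{Example: the two assumptions do not force a price.}
Take three equally likely prompts with $Q=\mathrm{diag}(0.1,\,0.5,\,1)$ and
$w_0=(0.2,\,0.6,\,0.2)$. Both assumptions hold. The policy $w=(0.2,\,0.4,\,0.4)$
moves the success vector from $(0.02,\,0.3,\,0.2)$ to $(0.02,\,0.2,\,0.4)$. The
second prompt regresses, yet
\[
\Delta_k(w)=\tfrac13\big(0.7^k-0.6^k\big)>0\qquad\text{for every }k\ge1.
\]
Corollary 1 of \cite{liu} is thus valid for the tilt by $f$ but does not extend to
arbitrary updates. A crossover can be avoided while keeping a pass@1 gain.

\paragraph{Example: the surcharge is needed.}
Take $Q=I_3$, $\pi=(0.2,\,0.4,\,0.4)$ and $w_0=(0.2,\,0.3,\,0.5)$. Then $H=\{1\}$,
and \eqref{eq:prices} holds with $P=1$ and $z_1=0.2$. The base is priced. With
$z=0$ we would need $P(0.7)=P(0.5)$, which makes $P$ constant, and also
$P(0.8)=2P(0.7)$, which is then impossible. So this base maximizes no finite
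mixture of pass@$k$ objectives over the simplex. By Theorem \ref{thm:exact}(d), for
every $K$ some gain shows no loss up to $K$, although every gain loses eventually.

\subsection{The exchange rate}

The gradient of $\sum_{k\le K}\Pass_k/k$ weights prompt $x$ by $(1-u_x^K)/p_x$
\cite{tajwar}. The term $1/p_x$ contributes at most $\eta$ to any update. The
other term contributes at most $\phi_K$, because a prompt cannot lose more success
than it has. Concavity gives \eqref{eq:sum}. A gain at $k=1$ must then be offset
on budgets whose total weight is at most $\log K$.

For tightness we place hard prompts on a geometric ladder of success rates and
move each down one rung. The losses telescope at every budget. This also shows
that Assumptions \ref{ass:spec} and \ref{ass:fine} give no positive lower bound on
the loss in terms of $g$ alone.

\subsection{How often the price is forced}

If $P$ in \eqref{eq:prices} is constant, the least fit strategy must be within a
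factor $1/a$ of being the rarest. This gives the first term of \eqref{eq:rare}.

For nonconstant $P$, the difficulty is that its degree and coefficients are
unbounded. We control it by comparing two of the equations: one for a common
strategy of low fitness, and one for a rare strategy of high fitness. This bounds
the nonconstant part of $P$ on a complex disc. Up to a small error,
$O(\log M\log(1/\sigma))$ numbers then describe the certificate. A monotonicity
argument shows that they nearly determine a constant fraction of the coordinates
of $w_0$, once the other coordinates are given. Such bases occupy little volume.

\section{A diagnostic, and its scope}
\label{sec:diagnostic}

\paragraph{The diagnostic.}
Given $Q$, the hard core for $W=\simplex$ is found by at most $N$ linear programs.
For each degree, \eqref{eq:prices} with $P(1)=1$ is a linear feasibility problem,
and the base is priced exactly when one of these is feasible. Without $Q$, two
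pass@$k$ curves still give a lower bound on $\eta$ through \eqref{eq:sum}. If
$\sum_{k\le K}\Delta_k/k$ exceeds the base failure rate at $K$, the base was not a
maximum-likelihood mixture for the evaluation prompts.

\paragraph{What is not claimed.}
All results concern the shared-strategy model, and we report no experiments.
Theorem \ref{thm:rare} uses the uniform measure on bases, which pretrained models
need not resemble. It proves that a dominating update exists but does not bound
the size of its gain. The reweighting in Corollary \ref{cor:reweight} depends on
$Q$.

\section{Related work}
\label{sec:related}

\paragraph{The crossover.}
Yue et al.\ \cite{yue} documented the reversal. Yang \cite{yang} develops tests
for it and bounds the number of sign changes of $\Delta_k$, as does Liu
\cite[Thm.~3(a)]{liu}. Those bounds compare two given policies. Our results
quantify over all updates of a base.

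\paragraph{Objectives built from pass@$k$.}
The expansion of log-likelihood as a harmonic sum of pass@$k$ terms, and the
gradient of its truncation, are taken from Tajwar et al.\ \cite{tajwar}. The
condition $\eta=0$ is the classical optimality condition for log-optimal
portfolios \cite{bellcover}. Theorem \ref{thm:rate} combines them into a loss bound
and proves that bound sharp. Matrenok et al.\ \cite{matrenok} solve the
KL-regularized pass@$k$ problem when each prompt has its own policy.

\paragraph{Mathematical tools.}
Strategies can be read as assets and prompts as states. Certifying a portfolio by
ordered state prices or a supporting utility is a classical idea
\cite{dybvigross,kopapost}, and pass@$k$ dominance is a relative of dominance for
completely monotone utilities \cite{whitmore}. The level-by-level definition of
the hard core follows the pattern of Kohlberg's criterion for the nucleolus
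\cite{kohlberg}. Gao, Li and Wellner \cite{glw} showed that bounded completely
monotone functions have very small metric entropy. Theorem \ref{thm:rare} uses an
elementary estimate of that kind, which we prove directly.

\section{Closest work}
\label{sec:closest}

\paragraph{Liu \cite{liu}.}
The model, both assumptions and the idea of pricing prompts are Liu's. We
strengthen the conclusion from a loss on one prompt to a loss in pass@$k$ while
keeping a necessary and sufficient condition. Liu's frontier places a floor under
every prompt. Theorem \ref{thm:exact} needs floors only on the hard core.

\paragraph{Barakat et al.\ \cite{barakat}.}
For general smooth policies, they characterize when the gradients at two budgets
form an obtuse angle, using the weights $k(1-p_x)^{k-1}$ that also appear here.
That decides whether following one gradient harms the other objective. It does not
decide whether some other update improves all budgets, which is the question
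Theorem \ref{thm:exact} answers for mixtures of strategies.

\appendix
\section*{Appendix: proofs}

We describe a policy $w$ by its shift $v=Q(w-w_0)$, so that $|v_x|\le1$, and write
\[
\Delta_k(v)=\sum_x\pi_x\big[u_x^k-(u_x-v_x)^k\big],
\qquad
D_k(v)=\lim_{t\downarrow0}\frac{\Delta_k(tv)}{t}=k\sum_x\pi_xu_x^{k-1}v_x .
\]
Since $u\mapsto u^k$ is strictly convex on $[0,1]$ for $k\ge2$,
\begin{equation}
\label{eq:concave}
\Delta_1(v)=D_1(v),\qquad \Delta_k(v)<D_k(v)\quad(k\ge2,\ v\ne0).
\end{equation}
Hence, for a convex set $S$ of shifts containing $0$ and a finitely supported
$\lambda\ge0$,
\begin{equation}
\label{eq:first}
\sum_k\lambda_k\Delta_k\le0\text{ on }S
\quad\Longleftrightarrow\quad
\sum_k\lambda_kD_k\le0\text{ on }S.
\end{equation}

\section{Proof of Theorem \ref{thm:exact} (no free lunch in pass@$k$)}

Let $V$ and $T$ be the sets of shifts of $W$ and $W_H$. Both are convex and
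contain $0$. Put $b=\min_{x\in H}u_x$, so that $H=\{x:u_x\ge b\}$, and let
\[
\ell_\infty(v)=\sum_{x:\,u_x=b}\pi_xv_x .
\]

\begin{lemma}[Large budgets]
\label{lem:core}
\leavevmode
\begin{enumerate}
\item[(i)] If $v\in V\setminus T$, then $\Delta_k(v)<0$ for all large $k$.
\item[(ii)] Every $v\in T$ vanishes on $\{x:u_x>b\}$ and has
$\ell_\infty(v)\ge0$. If $T\ne\{0\}$, some $v^*\in T$ has $\ell_\infty(v^*)>0$.
\item[(iii)] If $v\in T$ and $\ell_\infty(v)>0$, there are $t_0\in(0,1]$ and $k_0$
such that $\Delta_k(tv)>0$ for all $0<t\le t_0$ and $k\ge k_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\theta=\min\{p_x:v_x\ne0\}$. If $v\ge0$ on $X_\theta$, then $X_\theta$ is
improvable, so it contains $H$, and $v\in T$. Hence some $x$ with $p_x=\theta$ has
$v_x<0$. Summing only over the prompts that move gives
\[
\Delta_k(v)\le(1-\theta)^k-\pi_x(1-\theta+|v_x|)^k,
\]
which is negative for large $k$.

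(ii) Every $v\in T$ is nonnegative on $H$, so $\ell_\infty(v)\ge0$. The set
$\{x:u_x>b\}$ is a possibly empty $X_\theta$ strictly smaller than $H$. It is not
improvable, so $v$ vanishes on it. If $H$ is improvable, a witness serves as
$v^*$. Otherwise $H$ consists of all prompts and $T=\{0\}$.

(iii) Choose $x_0$ with $u_{x_0}=b$ and $v_{x_0}>0$. Every prompt with $v_x<0$ has
$u_x<b$. So there are $0<b_1<b_2<b$ and $t_0\in(0,1]$ such that, for
$0\le t\le t_0$, we have $u_{x_0}-tv_{x_0}\ge b_2$, and $u_x-tv_x\le b_1$ whenever
$v_x<0$. On this range
\[
\frac{\mathrm d}{\mathrm dt}\Delta_k(tv)
=k\sum_x\pi_xv_x(u_x-tv_x)^{k-1}
\ge k\big(\pi_{x_0}v_{x_0}b_2^{k-1}-b_1^{k-1}\big).
\]
The right side does not depend on $t$ and is positive for all large $k$. Integrate
from $0$.
\end{proof}

We also use a standard theorem of the alternative.

\begin{lemma}[Separation]
\label{lem:sep}
Let $S\subseteq\R^N$ be convex with $0\in S$, and let $A$ be a nonempty compact set
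of linear functionals. Either some $v\in S$ has $\ell(v)>0$ for all $\ell\in A$,
or some finite convex combination of members of $A$ is nonpositive on $S$.
\end{lemma}

\begin{proof}
The convex hull of $A$ is compact. If it misses the closed convex cone $S^\circ$
of functionals nonpositive on $S$, strict separation gives $v\in S^{\circ\circ}$
with $\min_{\ell\in A}\ell(v)>0$. This condition on $v$ is open and invariant
under positive scaling. Since $S^{\circ\circ}$ is the closure of
$\bigcup_{t>0}tS$, it holds for some $v\in S$.
\end{proof}

\paragraph{(a) Exact condition.}
The implication (i)$\Rightarrow$(ii) is immediate.

For (iii)$\Rightarrow$(i), suppose $v\in V$ is a gain with $\Delta_k(v)\ge0$ for
all $k$. Then $v\in T$ by Lemma \ref{lem:core}(i), and $D_k(v)>0$ for all $k$ by
\eqref{eq:concave}. This contradicts \eqref{eq:first} for $S=T$. The argument
applies to any nonzero finitely supported $\lambda\ge0$.

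For (ii)$\Rightarrow$(iii), we may assume $T\ne\{0\}$, since otherwise any
$\lambda$ works. Define
\[
\ell_k(v)=\sum_{x:\,u_x\le b}\pi_x(u_x/b)^{k-1}v_x\qquad(k\ge1).
\]
By Lemma \ref{lem:core}(ii), $D_k=kb^{k-1}\ell_k$ on $T$. Also
$\ell_k\to\ell_\infty$, so $A=\{\ell_1,\ell_2,\dots\}\cup\{\ell_\infty\}$ is
compact. Apply Lemma \ref{lem:sep} with $S=T$.

Suppose some $v\in T$ has $\ell(v)>0$ for all $\ell\in A$. Lemma
\ref{lem:core}(iii) gives $\Delta_k(tv)>0$ for $k\ge k_0$ and $0<t\le t_0$. For
each of the finitely many $k<k_0$ we have $D_k(v)>0$, so $\Delta_k(tv)>0$ for small
$t$. One $t$ therefore works for all $k$, contradicting (ii).

Hence a finite convex combination $\sum_kc_k\ell_k+c_\infty\ell_\infty$ is
nonpositive on $T$. Some $c_k$ with finite index is positive, because
$\ell_\infty(v^*)>0$. We may drop the last term, because $\ell_\infty\ge0$ on $T$.
With $\lambda_k=c_k/(kb^{k-1})$ we obtain $\sum_k\lambda_kD_k\le0$ on $T$.

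Normalize $\lambda$ to sum to one. The span of $V$ has dimension at most $M-1$. By
Carath\'eodory's theorem, the restriction of $\sum_k\lambda_kD_k$ to this span is a
convex combination of at most $M$ of the restricted $D_k$. Now \eqref{eq:first}
gives (iii). $\square$

\paragraph{(b) Prices.}
Put $P(u)=\sum_kk\lambda_ku^{k-1}$. Since $w_0$ is interior,
$\sum_k\lambda_kD_k\le0$ on $T$ says that $\sum_x\pi_xP(u_x)\inner{q_x}{h}\le0$ for
every $h$ with $\inner{\one}{h}=0$ and $\inner{q_x}{h}\ge0$ for all $x\in H$. By
Farkas' lemma this holds exactly when
\[
\sum_x\pi_xP(u_x)q_x=\mu\one-\sum_{x\in H}z_xq_x
\]
for some $\mu\in\R$ and $z\ge0$. This is \eqref{eq:prices}. $\square$

\paragraph{(c) Permanent crossover.}
If $\Delta_1\le0$ on $T$, every gain lies outside $T$ and Lemma \ref{lem:core}(i)
applies. Conversely, let $v\in T$ be a gain. For small $s>0$, the shift
$v'=(1-s)v+sv^*\in T$ is a gain with $\ell_\infty(v')>0$. By Lemma
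\ref{lem:core}(iii), a small multiple of $v'$ is a gain with $\Delta_k>0$ for all
large $k$. $\square$

\paragraph{(d) Finite horizon.}
A gain with $\Delta_k\ge0$ for all $k\le K$ has $D_k>0$ for all $k\le K$, so by
\eqref{eq:first} it rules out every such $\lambda$. If no such $\lambda$ exists,
Lemma \ref{lem:sep} with $S=V$ and $A=\{D_1,\dots,D_K\}$ gives $v\in V$ with
$D_k(v)>0$ for all $k\le K$. A small multiple of $v$ has $\Delta_k>0$ for all
$k\le K$. $\square$

\section{Proof of Theorem \ref{thm:rate} (exchange rate)}

\paragraph{(a) Every base.}
By \eqref{eq:concave} and the geometric sum,
\[
\sum_{k=1}^K\frac{\Delta_k(v)}{k}
\le\sum_x\pi_x\frac{1-u_x^K}{p_x}\,v_x
=\sum_jw_j\sum_x\pi_x\Big(\frac{q_{xj}}{p_x}-1\Big)
+\sum_x\pi_xu_x^K\,\frac{-v_x}{p_x}.
\]
The first term is at most $\eta$. The second is at most $\phi_K$, since
$-v_x\le p_x$. This proves \eqref{eq:sum}. It follows that
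$\sum_{k=2}^K(-\Delta_k)/k\ge g-\eta-\phi_K$, and $\sum_{k=2}^K1/k\le\log K$ gives
\eqref{eq:rate}. $\square$

\paragraph{(b) Maximum likelihood.}
The $j$-th quantity in the definition of $\eta$ is the derivative of the concave
function $\sum_x\pi_x\log p_x(w)$ at $w_0$ in the direction $e_j-w_0$. The
$w_0$-average of these derivatives is zero, so $\eta\ge0$. They are all
nonpositive exactly when $w_0$ is a maximizer. If $\eta=0$ and $g>0$, choose $K$
with $\phi_K<g$ and apply \eqref{eq:rate}. $\square$

\paragraph{(c) Tightness.}
Fix $\delta\in(0,1/4)$ and let $n\to\infty$. Prompt $0$ has mass $1-\delta$ and row
$(1,0)$. For $1\le i\le n$, prompt $i$ has mass $\delta/n$ and row
$(0,(1-\delta)^{i-1})$. Let $w_0=(1-\delta,\delta)$. Then
$\sum_x\pi_xq_{xj}/p_x=1$ for both strategies, so $\eta=0$. Since
$f_1=1-\delta>\delta\ge f_2$ and prompt $n$ is the hardest, both assumptions hold.

Choose $\tau$ with $w_{\tau,2}=\delta(1-\delta)$. Then
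$g=\delta^2(f_1-f_2)\ge\delta^2(1-2\delta)$. Put $r_i=\delta(1-\delta)^{i-1}$.
Prompt $0$ improves, and prompt $i\ge1$ falls from $r_i$ to $r_{i+1}$. For every
$k$,
\[
-\Delta_k(w_\tau)\le\frac{\delta}{n}\sum_{i=1}^n
\big[(1-r_{i+1})^k-(1-r_i)^k\big]\le\frac{\delta}{n}.
\]
Take $K=\lceil n/r_n\rceil$. Then $\phi_K\le e^{-n}$ and
$(\log K)/n\to-\log(1-\delta)$. Therefore
\[
\limsup_{n\to\infty}\ \frac{\log K}{g}\,\sup_k\big(-\Delta_k(w_\tau)\big)
\le\frac{-\log(1-\delta)}{\delta(1-2\delta)}.
\]
The right side tends to $1$ as $\delta\to0$. Choose $\delta$ so that it is below
$C$ and discard finitely many $n$. $\square$

\section{Proof of Theorem \ref{thm:rare} (priced bases are rare)}

In this section $w$ denotes the random base, and $p_x,u_x,H$ refer to it.
Constants depend only on $a$. Order the strategies so that $f_1\le\dots\le f_M$.
We use two facts repeatedly:
\begin{equation}
\label{eq:facts}
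x\in X_j^{\mathrm{excl}}\ \Rightarrow\ p_x\le w_j,
\qquad\qquad
q_{xj}>0\ \Rightarrow\ p_x\ge aw_j .
\end{equation}

Discard the null set of bases at which two distinct rows have equal success. The
hardest prompts are then copies of one nonconstant row $q^*$. They can be raised
together, so they form $H$. If $w$ is priced, take $P$ and $z$ from Theorem
\ref{thm:exact}(b) and write $P=\beta+R$ with $\beta\ge0$ and $R(0)=0$. Equation
\eqref{eq:prices} becomes
\begin{equation}
\label{eq:split}
\beta f_j+G_j=\mu\quad\text{for all }j,
\qquad
G_j=\sum_x\big(\pi_xR(u_x)+z_x\big)q_{xj}\ge0 .
\end{equation}
The sets of bases considered below are countable unions, over the degree of $R$,
of semialgebraic sets. In particular they are measurable.

\paragraph{Step 1: constant polynomials.}
If $R=0$, then $\beta>0$ and $\beta f+Zq^*=\mu\one$, where $Z=\sum_xz_x$. Since $f$
is not constant, $Z>0$. So $q^*$ has the form excluded in part (b). Its largest
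entry is $q^*_1$, which is therefore positive. By \eqref{eq:facts},
\[
aw_1\le\inner{q^*}{w}=\min_xp_x\le w_j\qquad\text{for all }j.
\]
Write $w_j=E_j/\sum_iE_i$ with independent standard exponentials $E_j$. Then
\begin{equation}
\label{eq:min}
\Pr\Big(aw_1\le\min_{j\ge2}w_j\Big)
=\mathbb E\,e^{-a(M-1)E_1}=\frac{1}{1+a(M-1)}.
\end{equation}
For (a) and (b), it remains to show that the bases with a certificate having
$R\ne0$ have probability at most $e^{-cM}$.

\paragraph{Step 2: typical bases.}
Set
\[
\alpha=\frac{a^2}{3M},\qquad
I=\Big[\frac{2a}{3M},\frac aM\Big],\qquad
c_1=\tfrac14\big(e^{-0.74a}-e^{-0.9a}\big),\qquad
n=\lceil c_1M\rceil .
\]
Call $w$ \emph{typical} if
\begin{enumerate}
\item[(T1)] some $j^-\le M/2$ has $w_{j^-}\ge1/M$;
\item[(T2)] some $j^+>M/2$ has $w_{j^+}\le\alpha$;
\item[(T3)] at least $n$ indices $j>M/2$ have $w_j\in I$.
\end{enumerate}
When $\sum_iE_i\in[0.9M,1.1M]$, the three conditions on a coordinate follow
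respectively from $E_j\ge1.1$, from $E_j\le0.3a^2$, and from
$E_j\in[0.74a,0.9a]$. Each of these events has a positive probability independent
of $M$, and the last has probability $4c_1$. Chernoff bounds for the sum and for
the three counts show that $w$ is typical with probability at least
$1-e^{-c_2M}$, for some $c_2>0$ and all large $M$.

For a typical base, (T2) and \eqref{eq:facts} give
\begin{equation}
\label{eq:hard}
p_x\le\alpha\qquad\text{for all }x\in H.
\end{equation}

\paragraph{Step 3: bounding the certificate.}
Let $w$ be typical with a certificate having $R\ne0$. Rescale the certificate so
that
\begin{equation}
\label{eq:norm}
R(1-a/M)=1 .
\end{equation}
A prompt with $q_{xj^-}>0$ has $p_x\ge a/M>\alpha$. It lies outside $H$ and has
$R(u_x)\le1$. Hence $G_{j^-}\le1$. For each $j>M/2$, equation \eqref{eq:split} gives
\[
G_j+\beta(f_j-f_{j^-})=G_{j^-}\le1,
\]
and both terms on the left are nonnegative. The exclusive prompts of $j^+$ give
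$G_{j^+}\ge a\sigma R(1-\alpha)$. Put $B=1/(a\sigma)$ and
$\omega=f_M-f_{\lfloor M/2\rfloor+1}$. Taking $j=j^+$ and $j=M$ yields
\begin{equation}
\label{eq:bounds}
R(1-\alpha)\le B,\qquad 0\le\beta\omega\le1 .
\end{equation}
The exclusive sets are disjoint, so $\sigma\le1/M$ and $B\ge M/a$. We may assume
$B\ge4$.

\paragraph{Step 4: sorting certificates into classes.}
Let $\varepsilon=B^{-8}$, $m_0=\lceil9\log_2B\rceil$ and
$L=\lceil\log_2(1/\alpha)\rceil$. The intervals
\[
U_i=\{u\ge0:\ 2^i\alpha\le1-\alpha-u\le2^{i+1}\alpha\},\qquad0\le i<L,
\]
cover $[0,1-2\alpha]$. Let $\xi_i$ be the midpoint of a nonempty $U_i$. The complex
disc of radius $2^i\alpha$ about $\xi_i$ lies in $\{|\zeta|\le1-\alpha\}$. There
$|R|\le B$, by \eqref{eq:bounds} and the nonnegativity of the coefficients.
Cauchy's estimate gives
\[
R(u)=\sum_{m\ge0}\gamma_{im}\Big(\frac{u-\xi_i}{2^i\alpha}\Big)^m,
\qquad\gamma_{im}\in[-B,B].
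\]
For $u\in U_i$ the ratio in parentheses has absolute value at most $1/2$.

Define the \emph{class} of the certificate to be the list of integers
$\lfloor\beta\omega/\varepsilon\rfloor$ and
$\lfloor\gamma_{im}/\varepsilon\rfloor$, for these $i$ and for $m<m_0$. Each entry
takes at most $3B/\varepsilon\le B^{10}$ values, so there are at most
$B^{10(Lm_0+1)}$ classes. Two certificates in the same class satisfy
\begin{equation}
\label{eq:close}
|\beta-\tilde\beta|\,\omega\le\varepsilon,
\qquad
\sup_{[0,1-2\alpha]}|R-\tilde R|\le2\varepsilon+4B\,2^{-m_0}\le6\varepsilon .
\end{equation}

\paragraph{Step 5: a class nearly determines $n$ coordinates.}
Fix a class and a set $J$ of $n$ indices greater than $M/2$. Let $\mathcal E$ be
the set of typical bases that have $w_j\in I$ for all $j\in J$ and have a
normalized certificate in this class. We claim that if $w,\tilde w\in\mathcal E$
agree outside $J$, then
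\begin{equation}
\label{eq:rigid}
|w_j-\tilde w_j|\le\sqrt7\,B^{-3}\qquad\text{for all }j\in J.
\end{equation}

Put $h=\tilde w-w$ and $v=Qh$, so that $v_x=u_x-\tilde u_x$. A prompt with
$v_x\ne0$ has $q_{xj}>0$ for some $j\in J$. By \eqref{eq:facts}, its success is at
least $2\alpha$ under both bases. So $u_x,\tilde u_x\le1-2\alpha$, and by
\eqref{eq:hard} the prompt lies in neither hard core. Pair \eqref{eq:split} for each
base with $h$. The terms in $\mu$ and $z$ vanish, leaving
\[
\beta\inner fh+\sum_x\pi_xR(u_x)v_x=0
=\tilde\beta\inner fh+\sum_x\pi_x\tilde R(\tilde u_x)v_x .
\]
The vector $h$ is a difference of probability vectors and is supported on $J$, so
$|\inner fh|\le\omega$. Subtracting and using \eqref{eq:close},
\begin{align*}
\sum_x\pi_x\big(R(u_x)-R(\tilde u_x)\big)(u_x-\tilde u_x)
&=(\tilde\beta-\beta)\inner fh
+\sum_x\pi_x\big(\tilde R(\tilde u_x)-R(\tilde u_x)\big)v_x\\
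&\le7\varepsilon .
\end{align*}
Every term on the left is nonnegative, because $R$ is increasing.

Fix $j\in J$. For $x\in X_j^{\mathrm{excl}}$, both $u_x$ and $\tilde u_x$ lie in
$[1-a/M,1]$. On that interval $R'(u)\ge uR'(u)\ge R(u)\ge1$, by $R(0)=0$, the
nonnegativity of the coefficients, and \eqref{eq:norm}. These prompts therefore
contribute at least $\sigma a^2h_j^2\ge B^{-2}h_j^2$. Thus $h_j^2\le7B^{-6}$, which
is \eqref{eq:rigid}.

\paragraph{Step 6: volume.}
Condition on the coordinates outside $J$. Then $(w_j)_{j\in J}$ is uniform on a
simplex of some total mass $s$. If the corresponding slice of $\mathcal E$ is
nonempty, then $s\ge2an/(3M)$. Any $n-1$ of these coordinates have joint density
at most
\[
\frac{(n-1)!}{s^{n-1}}\le\Big(\frac{3M}{2a}\Big)^{n-1}
\le\Big(\frac{3B}{2}\Big)^{n-1}.
\]
By \eqref{eq:rigid}, the slice lies in a cube of side $\sqrt7B^{-3}$. Hence
$\Pr(\mathcal E)\le(4B^{-2})^{n-1}\le B^{-(n-1)}$.

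Sum over the classes and the at most $2^M$ sets $J$. By (T3), the typical bases
with a certificate having $R\ne0$ have probability at most
\[
2^M\,B^{\,10(Lm_0+1)-(n-1)}.
\]
For a constant $C_a$ we have $Lm_0\le C_a\log M\log(1/\sigma)\le C_acM$. Choose
$c<\min\{1,\,c_2,\,c_1/(40C_a)\}$. For large $M$ the exponent of $B$ is at most
$-n/2$, so the bound is at most $2^MM^{-c_1M/2}\le e^{-M}$. Adding the atypical
bases gives $e^{-M}+e^{-c_2M}\le e^{-cM}$ for large $M$. With Step 1, this proves
(a) and (b). $\square$

\paragraph{(c) Tightness.}
Here $\sigma=1/(2M-1)$ and $f_1<f_2=\dots=f_M$, so the hypotheses hold for large
$M$. Every gain reduces the weight of strategy $1$ and so lowers prompt $1$. If
$aw_1<\min_{j\ge2}w_j$, that prompt is the hardest, and Lemma \ref{lem:core}(i)
shows that the base is priced. Equation \eqref{eq:min} gives the probability of
this event. $\square$

\section{Proof of Corollary \ref{cor:reweight} (reweighting)}

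Theorem \ref{thm:exact}(a) gives a policy $w$ with $\Delta_k(w)>0$ for all $k$. By
concavity $(w+w_0)/2$ has the same property, so we may take $w$ interior. Put
$r_j=\log(w_j/w_{0,j})+C$, with $C$ large enough that $r_j>f_j$ for all $j$. Choose
$x_j\in X_j^{\mathrm{excl}}$ and add mass $(r_j-f_j)/q_{x_jj}$ to $\pi_{x_j}$. Let
$Z$ be the resulting total mass and $\pi'$ the normalized distribution. The
$\pi'$-fitness of strategy $j$ is $r_j/Z$. At time $\tau=Z$ the tilt is
proportional to $w_{0,j}e^{r_j}$, so it equals $w$. $\square$

\end{document}
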